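# Recovering Social Networks from Votes: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Fish, Huang, and Reyzin proved that, in the unbiased independent conversation model, a network on $n$ voters can be recovered with probability $1-\delta$ from $O(n^2\ln(n/\delta))$ rounds of votes. We give a short proof of this theorem that uses no binomial coefficients, parity cases, or Stirling approximation. It rests on the fact that a vote times its margin is the absolute value of that margin.

We also give a short, complete proof of their hardness theorem for maximum likelihood, in which rounding a number down replaces a $b$-matching subroutine.

## Introduction

Voters who talk to each other cast correlated votes, so a long voting record should reveal who talks to whom. Conitzer [3] introduced a model of such conversations on a known network. Fish, Huang, and Reyzin [5] showed that, when the conversations are unbiased, an unknown network can be recovered exactly by thresholding sample covariances. Later work studies network recovery from voter model trajectories [4] and from threshold dynamics [2]. There the learner sees opinions both before and after an update, while here only the final votes are seen.

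The difficulty in the recovery theorem is to show that adjacent voters have covariance $\Omega(1/n)$. The proof in [5], the only one we know of, computes this covariance exactly. It writes conditional voting probabilities as binomial tail sums, with a correction for ties. It then derives a formula with four cases, according to the parities of the two degrees, and estimates that formula by Stirling's approximation.

In this paper, we avoid that computation. We keep the algorithm of [5], its conditioning on the shared edge, and its use of Hoeffding's inequality. Everything in between becomes one identity and one application of Hölder's inequality. Both tools are classical. The identity is the usual link between majority and the absolute value of a sum of signs [8, Section 2.3]. Bounding a first absolute moment by the second and fourth moments goes back to Littlewood [7] and is known in computer science as the fourth moment method [1]. Our contribution is to apply them here.

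### Model and results

Let $G$ be a simple undirected graph on the vertices $1,\dots,n$, and let $d_u$ be the degree of $u$.

**Definition (independent conversation model [3, 5]).** *In one round, every edge $e$ receives an independent sign $\xi_e$, equal to $1$ with probability $p$ and to $-1$ otherwise. The margin of a vertex $u$ is $S_u=\sum_{e\ni u}\xi_e$. Its vote $X_u$ is the sign of $S_u$ if $S_u\ne0$. If $S_u=0$, then $X_u$ is an independent sign, equal to $1$ with probability $q$.*

The learner sees the votes from $m$ independent rounds. We reprove the following two results of [5], of which the first is our main subject.

**Result 1.** *For $p=q=1/2$, every graph can be recovered in polynomial time, with probability at least $1-\delta$, from $O(n^2(\ln n+\ln\frac1\delta))$ rounds. (See **Theorem 2**.)*

**Result 2.** *Computing the likelihood of the maximum likelihood estimator (MLE) graph is #P-hard under randomized reductions. (See **Theorem 4**.)*

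The proofs use only Hölder's inequality and Hoeffding's inequality [6]. The latter says that if $Y$ is the average of $m$ independent random variables with values in $[-1,1]$, and $t>0$, then each of the events $Y\ge\mathbb EY+t$ and $Y\le\mathbb EY-t$ has probability at most $e^{-mt^2/2}$.

## The independent conversation model

We first recall from [5] why the conversations must be unbiased.

**Observation 1.** *For fixed $p\neq1/2$, telling $K_n$ from $K_n$ with one edge deleted requires $e^{\Omega(n)}$ rounds.*

Indeed, all degrees in both graphs are at least $n-2$. By Hoeffding's inequality and a union bound, under either graph all $mn$ votes equal the sign of $2p-1$, except with probability at most $mn\,e^{-(2p-1)^2(n-2)/2}$.

### Recovery for $p=1/2$

Write $X_{u,i}$ for the vote of $u$ in round $i$. The *covariance test* outputs the graph whose edges are the pairs $u\ne v$ with
$$C_{uv}:=\frac1m\sum_{i=1}^m X_{u,i}X_{v,i}>\frac1{6n}.$$
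It takes $O(mn^2)$ arithmetic operations. The following is Theorem 2 of [5], with an explicit constant.

**Theorem 2.** *Let $p=q=1/2$ and $0<\delta<1$. For every graph $G$ on $n$ vertices, if $m\ge72n^2\ln(n^2/\delta)$, then the covariance test outputs $G$ with probability at least $1-\delta$.*

We need one lemma.

**Lemma 3.** *Let $p=q=1/2$ and $u\ne v$. If $uv$ is not an edge, then $\mathbb E[X_uX_v]=0$. If $uv$ is an edge, then*
$$\mathbb E[X_uX_v]\ge\frac1{3\sqrt{d_ud_v}}\ge\frac1{3n}.$$

*Proof.* Every vote has mean zero by symmetry. Nonadjacent vertices use disjoint sets of coins, which gives the first claim.

Let $e=uv$ be an edge, and put $a_u=\mathbb E[X_u\xi_e]$ and $a_v=\mathbb E[X_v\xi_e]$. A mean-zero function of a fair sign is a multiple of that sign, so $\mathbb E[X_u\mid\xi_e]=a_u\xi_e$, and likewise for $v$. The two votes are independent given $\xi_e$. Hence
$$\mathbb E[X_uX_v]=a_ua_v.\tag{1}$$

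Now $X_uS_u=|S_u|$ always holds, even in a tie. The $d_u$ edges at $u$ play symmetric roles in $X_u$, so taking expectations gives
$$d_ua_u=\mathbb E|S_u|.\tag{2}$$

We have $\mathbb ES_u^2=d_u$. Also $\mathbb ES_u^4\le3d_u^2$, since a product of four edge signs has mean zero unless its factors pair off, and there are three pairings. Hölder's inequality, applied to $S_u^2=|S_u|^{2/3}|S_u|^{4/3}$ and then cubed, gives
$$d_u^3=(\mathbb ES_u^2)^3\le(\mathbb E|S_u|)^2\,\mathbb ES_u^4\le3d_u^4a_u^2.\tag{3}$$
Since $a_u\ge0$ by (2), we get $a_u\ge1/\sqrt{3d_u}$. Likewise $a_v\ge1/\sqrt{3d_v}$, and (1) finishes the proof. □

*Proof of Theorem 2.* By Lemma 3, the test errs on a non-edge only if $C_{uv}$ is at least $1/(6n)$ above its mean, and on an edge only if $C_{uv}$ is at least $1/(6n)$ below its mean. By Hoeffding's inequality and a union bound over the pairs, the probability of any error is at most $n^2e^{-m/(72n^2)}\le\delta$. □

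**Remark.** The same proof covers the threshold $1/(4\pi n)$ used in [5], with $32\pi^2$ in place of $72$.

It also extends to $p=1/2$ with any $q$, even an unknown one. In that case $\mathbb E[X_u\mid\xi_e]=\mathbb EX_u+a_u\xi_e$, so (1) becomes $\operatorname{Cov}(X_u,X_v)=a_ua_v$, while (2) and (3) are unchanged. For two independent rounds $X$ and $X'$, the variable $X_u(X_v-X'_v)/2$ lies in $[-1,1]$ and has mean $\operatorname{Cov}(X_u,X_v)/2$. It therefore suffices to average this variable over $\lceil288n^2\ln(n^2/\delta)\rceil$ disjoint pairs of rounds and use the threshold $1/(12n)$.

### Hardness of the maximum likelihood

Let $p=q=1/2$. For a sequence $W$ of rounds of votes, let $P_H(W)$ be its probability under the graph $H$. Put $L(W)=\max_HP_H(W)$, where $H$ ranges over all graphs on the given voters. A round uses at most $n^2$ fair coins, so $L(W)$ is a dyadic rational with polynomially many bits.

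Counting the perfect matchings of a balanced bipartite graph is #P-complete [9]. The following is Theorem 5 of [5]. (The statement printed there names the two problems in the opposite order. We follow the direction of its proof and of Result 3 of that paper.)

**Theorem 4.** *Given a balanced bipartite graph $B$ and $0<\delta<1$, a randomized algorithm making at most two queries to $L$ counts the perfect matchings of $B$ with probability at least $1-\delta$. It runs in time polynomial in the size of $B$ and $\ln(1/\delta)$.*

As in [5], we sample enough votes to make a chosen graph the MLE, append one more round, and divide the two likelihoods. In [5], the case where the extra round has probability zero is detected separately, by capacitated $b$-matching. We will see that no such test is needed.

The first step is Lemma 6 of [5], which we prove by a standard change of measure.

**Lemma 5.** *Let $G$ be one of the $N=2^{n(n-1)/2}$ graphs on $n$ vertices, and let $\alpha\ge1$. Draw a sequence $W$ of $m\ge72n^2\ln(n^2\alpha N/\delta)$ rounds from $G$. With probability at least $1-\delta$,*
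$$P_G(W)>\alpha P_H(W)\quad\text{for all }H\ne G.\tag{4}$$

*Proof.* Put $\varepsilon=\delta/(\alpha N)$, and let $A$ be the set of sequences on which the covariance test outputs $G$. Theorem 2 gives $P_G(A^c)\le\varepsilon$, and also $P_H(A)\le\varepsilon$ for every $H\ne G$. Any sequence $w$ violating (4) has $P_G(w)\le\alpha\sum_{H\ne G}P_H(w)$. Summing over those that lie in $A$, we find that (4) fails with probability at most
$$P_G(A^c)+\alpha\sum_{H\ne G}P_H(A)\le\alpha N\varepsilon=\delta.\qquad\square$$

*Proof of Theorem 4.* Let $M$ be the number of perfect matchings of $B$. We may assume that $B$ has no isolated vertex, since otherwise $M=0$.

We first encode $M$ as the probability of a single round $V$ on a graph $G$. This step is a version of Conitzer's reduction [3]. Start from $B$, assigning the vote $1$ to the left vertices and $-1$ to the right vertices. To each vertex of degree $d$ in $B$, attach $d-1$ new leaves with vote $1$. To each right vertex, also attach two new leaves with vote $-1$.

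The vote of a leaf forces the sign of its edge. With these signs fixed, a vertex of $B$ that meets $j$ positive edges of $B$ has margin $2j-1$ if it is on the left, and $2j-3$ if it is on the right. So $V$ occurs exactly when the positive edges of $B$ cover every left vertex at least once and every right vertex at most once. The two sides have equal size, so this says that they form a perfect matching. Therefore
$$P_G(V)=M/\alpha,\qquad\text{where }\alpha=2^{|E(G)|}.$$

Draw $W$ from $G$ as in Lemma 5, with this $\alpha$. This takes $O(n^4+n^2\ln\frac1\delta)$ rounds, where the number $n$ of vertices of $G$ is linear in the size of $B$. Output
$$\left\lfloor\alpha\,\frac{L(W,V)}{L(W)}\right\rfloor.$$

Suppose that (4) holds. Then $L(W)=P_G(W)$, so the number being rounded is
$$\max_H\frac{\alpha P_H(W)P_H(V)}{P_G(W)}.$$
The term $H=G$ equals the nonnegative integer $M$, and by (4) every other term is less than $1$. The output is therefore $M$, including when $M=0$. □

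## Conclusion

The recovery theorem of [5] does not require the exact distribution of the votes. The covariance across an edge is the product of the expected absolute margins at its ends, each divided by the degree, and two moments suffice to bound these from below. The hardness theorem then follows from recovery by a change of measure and a rounding step.
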